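# The limits of strict concavity for the semicontinuity of solution mappings of parametric generalized vector equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Han and Huang proved density and semicontinuity theorems for generalized vector equilibrium problems whose concavity gap lies in the interior of the ordering cone $C\subseteq Y$. We show that this interior cannot be enlarged by a single ray. Let $C$ be a closed convex cone with a base which is solid, or generating in a Banach space, and let $k\ne0$ be a non-interior point of $C$. If gaps in the direction $k$ are admitted, then for $n\le\dim Y-2$ every mapping into the unit ball of $\mathbb R^n$ with $G_\delta$ graph occurs, up to a fixed embedding, as the part of the efficient solution mapping that positive proper solutions fail to approximate. With three criteria, the efficient solution mapping can be nowhere lower and nowhere Hausdorff upper semicontinuous. In contrast, under the same remaining assumptions, density and lower semicontinuity of efficient solutions hold for arbitrary gaps in $C\setminus\{0\}$, even if $\operatorname{int}C=\emptyset$, when the objective mapping is single-valued or satisfies a two-part diagonal condition. Neither part suffices alone.

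*Keywords:* Parametric generalized vector equilibrium problem, efficient solution, strict concavity, density theorem, semicontinuity, counterexample.

*2020 MSC:* 49J40, 90C29, 90C31.

## 1. Introduction

The theorem of Arrow, Barankin and Blackwell [1] says that the efficient points of a compact convex set are limits of minimizers of strictly positive functionals. It needs no strict convexity, and it remains true for closed cones with a base in normed spaces, whether or not they have interior points (see [3, 4]). For vector variational inequalities and vector equilibrium problems, density theorems of this kind have been obtained under additional assumptions, often of monotonicity type. They are a main tool for proving connectedness and stability of efficient solutions (see [5, 6, 8, 9, 11]).

The work closest to ours is that of Lu, Han and Huang [10], which extends a result of [7]. They replaced monotonicity by strict cone-concavity of a set-valued objective mapping $F$. From this they derived a density theorem, lower semicontinuity of three solution mappings, and Hausdorff upper semicontinuity of the efficient solution mapping. Their assumption places the concavity gap in $\operatorname{int}C$. For $C=\mathbb R^m_+$, every criterion must therefore be strictly concave, and the positive cones of $\ell^p$ and $L^p[0,1]$, $1\le p<\infty$, are excluded. Since efficiency is defined by $C\setminus\{0\}$, it is natural to ask how much of $C\setminus\{0\}$ can be admitted in place of $\operatorname{int}C$.

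We answer this question for solid cones and for generating cones in Banach spaces. We keep the other assumptions of [10], including the existence of a base and the solvability of the scalarized problems. For set-valued $F$, no further ray can be admitted (Theorem 4.7). Once a single ray is added, a separated part of the efficient solution mapping can be prescribed in dimension $n\le\dim Y-2$, subject only to the necessary condition that its graph be a $G_\delta$ set (Theorem 4.2).

On the other hand, suppose that $F$ is single-valued, or that its diagonal values contain $0$ and lie in $C$. Then all of $C\setminus\{0\}$ can be admitted for the density and lower semicontinuity of efficient solutions, for every closed convex cone with a base (Theorem 3.4). Efficient solutions may then have no nonzero multiplier at all, so the scalarization argument of [10] is unavailable. To our knowledge, Theorems 3.4 and 4.2 are new.

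Section 2 fixes the notation and recalls the results of [10]. Section 3 contains the positive results. Section 4 contains the construction and its consequences.

## 2. Preliminaries

Let $\Lambda,Z,\Delta,X,Y$ be real normed spaces and let $P\subseteq\Delta$ be a pointed convex cone. Let $C\ne\{0\}$ be a closed pointed convex cone in $Y$, and put
$$C^*=\{f\in Y^*: f\ge0\text{ on }C\},\qquad C^\#=\{f\in Y^*:f>0\text{ on }C\setminus\{0\}\}.$$
We always assume that $C^\#\neq\emptyset$, that is, $C$ has a base. We do not assume that $\operatorname{int}C\ne\emptyset$.

The data of the problem (PGVEP) are mappings $K:\Lambda\rightrightarrows X$, $S:X\rightrightarrows\Delta$ and $F:X\times\Delta\times X\times Z\rightrightarrows Y$. For $p=(\alpha,\lambda)\in Z\times\Lambda$, write
$$G(x,p)=\bigcup\{F(x,u,y,\alpha):u\in S(x),\ y\in K(\lambda)\}.$$
The sets of strong efficient, weakly efficient, efficient and $f$-solutions are, respectively,
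$$\begin{aligned}
M(p)&=\{x\in K(\lambda):G(x,p)\subseteq C\},\\
W(p)&=\{x\in K(\lambda):G(x,p)\cap(-\operatorname{int}C)=\emptyset\},\\
E(p)&=\{x\in K(\lambda):G(x,p)\cap(-C\setminus\{0\})=\emptyset\},\\
S_f(p)&=\{x\in K(\lambda):f\ge0\text{ on }G(x,p)\},\qquad f\in C^*.
\end{aligned}$$
They depend on $G$ only through $G+C$. The *positive proper* and the *exceptional* solutions form the sets
$$E^\#(p)=\bigcup_{f\in C^\#}S_f(p)\subseteq E(p),\qquad R(p)=E(p)\setminus\operatorname{cl}E^\#(p).$$
Thus a density theorem asserts that $R(p)=\emptyset$.

**Definition 2.1** ([10])**.** Let $\Phi:D\rightrightarrows Y$. Then $\Phi$ is called

(i) *$P$-$C$-increasing* (for $D=\Delta$) if $\Phi(u+d)\subseteq\Phi(u)+C$ for all $u\in\Delta$ and $d\in P$;

(ii) *$C$-convexlike* if for all $x_0,x_1\in D$ and $t\in[0,1]$ some $x_2\in D$ satisfies $(1-t)\Phi(x_0)+t\Phi(x_1)\subseteq\Phi(x_2)+C$;

(iii) *$C$-concave* (for convex $D$) if $\Phi((1-t)x_0+tx_1)\subseteq(1-t)\Phi(x_0)+t\Phi(x_1)+C$ for all $x_0,x_1\in D$ and $t\in[0,1]$.

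**Definition 2.2.** Let $D$ be convex and $\Gamma\subseteq C\setminus\{0\}$. A mapping $\Phi:D\rightrightarrows Y$ is *$\Gamma$-strict* if
$$\Phi((1-t)x_0+tx_1)\subseteq(1-t)\Phi(x_0)+t\Phi(x_1)+\Gamma+C$$
whenever $x_0\ne x_1$ and $t\in\,]0,1[$. We say *$k$-strict* if $\Gamma=\,]0,\infty[\,k$ with $k\in C\setminus\{0\}$, and *Pareto-strict* if $\Gamma=C\setminus\{0\}$.

We call (PGVEP) $\Gamma$-strict at $p=(\alpha,\lambda)$ if $F(\cdot,\cdot,y,\alpha)$ is $\Gamma$-strict on $K(\lambda)\times\Delta$ for each $y\in K(\lambda)$. If no $p$ is mentioned, this is required at every $p$.

The strict $C$-concavity of [10] is the case $\Gamma=\operatorname{int}C$. It implies $k$-strictness for every $k\in C\setminus\{0\}$, and it is equivalent to $k$-strictness if $k\in\operatorname{int}C$. Every $k$-strict mapping is Pareto-strict.

We use upper and lower semicontinuity (u.s.c. and l.s.c.) in the sense of Berge [2], and continuity means both. A mapping $\Phi$ is Hausdorff upper semicontinuous (H-u.s.c.) at $p_0$ if, for each neighborhood $V$ of $0$, we have $\Phi(p)\subseteq\Phi(p_0)+V$ for all $p$ near $p_0$.

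For $p_0=(\alpha_0,\lambda_0)$ and $K_0=K(\lambda_0)$, consider the following assumptions.

- **(A1)** $K_0$ is nonempty, compact and convex, and $K$ is continuous at $\lambda_0$.
- **(A2)** At each point of $K_0$, the mapping $S$ is continuous and has a nonempty compact value. Moreover, $S$ is $P$-concave on $K_0$.
- **(A3)** $F(x,\cdot,y,\alpha_0)$ is $P$-$C$-increasing for all $x,y\in K_0$.
- **(A4)** At each point of $K_0\times\Delta\times K_0\times\{\alpha_0\}$, the mapping $F$ is continuous and has a nonempty compact value.
- **(A5)** $F(x,\cdot,\cdot,\alpha_0)$ is $C$-convexlike on $S(x)\times K_0$ for all $x\in K_0$.
- **(A6)** For each $f\in C^\#$, the set $S_f(p)$ is nonempty for all $p$ in some neighborhood of $p_0$.

We call (PGVEP) *regular* if (A1)–(A6) hold at every parameter. In that case $S_f(p)\ne\emptyset$ for all $f\in C^*$. Indeed, if $f^\#\in C^\#$, then cluster points of $(f+\varepsilon f^\#)$-solutions as $\varepsilon\downarrow0$ are $f$-solutions.

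**Theorem 2.3** ([10, Lemma 3.3 and Theorems 3.4, 3.6, 4.4])**.** *Let $\operatorname{int}C\ne\emptyset$, and let (PGVEP) be regular and $\operatorname{int}C$-strict. Then $R(p)=\emptyset$ for all $p$, the mappings $E$ and $W$ are l.s.c., and $E$ is H-u.s.c. If $M$ has nonempty values, then $M$ is l.s.c.*

*Remark 2.4.* The nonemptiness assumptions and $C^\#\ne\emptyset$ are used tacitly in [10]. Assumption (A6) cannot be omitted. Take $C=\mathbb R^2_+$, $\Delta=\{0\}$, $K\equiv[-3,3]$ and $F=(\alpha-(x-2)^2,\,1-x^2)$. Then $W(0)=[-1,1]\cup\{2\}$, while $W(\alpha)=[-1,1]$ for $\alpha<0$.

## 3. Density and lower semicontinuity

In this section we give two situations in which Pareto-strictness is enough. We begin with a separation lemma. Its point is that the set $A$ need not lie uniformly above $D$.

**Lemma 3.1.** *Let $D\subseteq Y$ be compact, with $D+C$ convex and $D\cap(-C\setminus\{0\})=\emptyset$. Let $A$ be a nonempty compact subset of $D+(C\setminus\{0\})$. Then some $f\in C^\#$ is strictly positive on $A$.*

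*Proof.* Suppose not. In the space of continuous functions on $A$, the convex cone $\{f|_A:f\in C^\#\}$ misses the open cone of strictly positive functions. The Hahn–Banach and Riesz theorems give a Borel probability measure $\nu$ on $A$ such that
$$\int_A f\,d\nu\le0\tag{3.1}$$
for all $f\in C^\#$. Fix $f^\#\in C^\#$. Applying (3.1) to $f+\varepsilon f^\#$ shows that it holds for all $f\in C^*$.

For $\delta>0$, put $C_\delta=\{c\in C:f^\#(c)\ge\delta\}$. The sets $D+C_\delta=(D+C)+C_\delta$ are closed and convex, and they do not contain $0$. They increase as $\delta\downarrow0$, and their union contains $A$. Hence
$$\theta:=\nu\big(A\cap(D+C_\delta)\big)>0$$
for some $\delta$.

Choose $f\in Y^*$ with positive infimum on $D+C_{\theta\delta}$. This set is stable under addition of $C$, so $f\in C^*$. Put $m=\min f(D)$ and $\beta=\inf f(C_\delta)$. Since $C_{\theta\delta}=\theta C_\delta$, we have $m+\theta\beta>0$. Now $f\ge m$ on $A$, and $f\ge m+\beta$ on $A\cap(D+C_\delta)$. Thus $\int_Af\,d\nu\ge m+\theta\beta>0$, contrary to (3.1). □

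For fixed $p_0$, write $G(x)=G(x,p_0)$ and $H(x,y)=\bigcup_{u\in S(x)}F(x,u,y,\alpha_0)$.

**Lemma 3.2.** *Assume (A1)–(A5), and let (PGVEP) be Pareto-strict at $p_0$. Then:*

(i) *$H$ maps compact subsets of $K_0\times K_0$ onto compact sets. For $x\in K_0$, the set $G(x)$ is compact and $G(x)+C$ is convex.*

(ii) *For $f\in Y^*$, the function $g_f(x,p)=\inf f(G(x,p))$ is continuous at each point of $K_0\times\{p_0\}$.*

(iii) *The mappings $G$ and $H(\cdot,y)$, $y\in K_0$, are Pareto-strict on $K_0$.*

*Proof.* Convexity follows from (A5). The rest of (i), and (ii), are standard properties of compositions and marginal functions of continuous compact-valued mappings [2].

For (iii), let $x_t=(1-t)x_0+tx_1$ with $x_0\ne x_1$ and $t\in\,]0,1[$, and let $u\in S(x_t)$. By (A2) and (A3), there are $u_i\in S(x_i)$ such that
$$F(x_t,u,y,\alpha_0)\subseteq F(x_t,(1-t)u_0+tu_1,y,\alpha_0)+C.\tag{3.2}$$
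Now apply the strictness of $F$ and take unions. □

**Lemma 3.3.** *Assume (A1)–(A6), let (PGVEP) be Pareto-strict at $p_0$, and let $x_0\in E(p_0)$. Suppose that for each $t\in\,]0,1[$ and each nonempty compact $L\subseteq K_0\setminus\{x_0\}$ there is a compact $\Gamma\subseteq C\setminus\{0\}$ with*
$$G((1-t)x_0+tq)\subseteq(1-t)G(x_0)+tG(q)+\Gamma+C,\qquad\forall q\in L.\tag{3.3}$$
*Then $x_0\in\operatorname{cl}E^\#(p_0)$.*

*Proof.* Suppose that $x_0\notin L:=\operatorname{cl}E^\#(p_0)$. Choose $t\in\,]0,1[$ so small that $(1-t)x_0+tq\notin L$ for all $q\in L$, and take $\Gamma$ as in (3.3). Lemma 3.1, with $D=(1-t)G(x_0)$, gives $f\in C^\#$ that is positive on $(1-t)G(x_0)+\Gamma$. By (A6), there is $q\in S_f(p_0)\subseteq L$. Then (3.3) gives $(1-t)x_0+tq\in S_f(p_0)\subseteq L$, a contradiction. □

**Theorem 3.4.** *Assume (A1)–(A6), and let (PGVEP) be Pareto-strict at $p_0$. Suppose that one of the following holds:*

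(a) *$F(\cdot,\cdot,\cdot,\alpha_0)$ is single-valued;*

(b) *$0\in H(x,x)\subseteq C$ for all $x\in K_0$.*

*Then $E(p_0)\subseteq\operatorname{cl}E^\#(p_0)$, and $E$ is l.s.c. at $p_0$.*

*Proof.* Let $x_0\in E(p_0)$. We first prove the inclusion.

*Case (a).* Let $t$ and $L$ be as in Lemma 3.3. Let $\Gamma$ consist of all vectors
$$F\big((1-t)x_0+tq,(1-t)u_0+tu_1,y,\alpha_0\big)-(1-t)F(x_0,u_0,y,\alpha_0)-tF(q,u_1,y,\alpha_0),$$
where $q\in L$, $u_0\in S(x_0)$, $u_1\in S(q)$ and $y\in K_0$. This is a continuous image of a compact set, and it lies in $C\setminus\{0\}$. By (3.2), it satisfies (3.3). Hence Lemma 3.3 applies.

*Case (b).* Suppose that $x_0\notin L:=\operatorname{cl}E^\#(p_0)$. For $q\in L$, put
$$y_q=\tfrac12x_0+\tfrac12q,\qquad x_q=\tfrac12x_0+\tfrac12y_q.$$
The set $A=\bigcup_{q\in L}H(x_q,y_q)$ is compact. Lemma 3.2(iii) and $H(y_q,y_q)\subseteq C$ give
$$A\subseteq\tfrac12G(x_0)+(C\setminus\{0\}).$$
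By Lemma 3.1, some $f\in C^\#$ is positive on $A$. Take $q\in S_f(p_0)\subseteq L$. Since $y_q=\frac23x_q+\frac13q$, we obtain
$$0\in H(y_q,y_q)\subseteq\tfrac23A+\tfrac13G(q)+C.$$
This is impossible, because $f$ is positive on the right-hand side.

It remains to prove lower semicontinuity. Here we adapt the argument of [10, Theorems 3.4 and 3.6]. Let $V$ be an open neighborhood of $x_0$. By the inclusion just proved, there are $f\in C^\#$ and $x\in S_f(p_0)\cap V$. Suppose that $p_j=(\alpha_j,\lambda_j)\to p_0$ and $S_f(p_j)\cap V=\emptyset$ for all $j$.

By (A6) and (A1), after passing to a subsequence, there are $x_j\in S_f(p_j)$ with $x_j\to x'\in K_0\setminus V$. Lemma 3.2(ii) gives $x'\in S_f(p_0)$. Choose a point $\bar x\in V$ of the open segment between $x$ and $x'$. By Lemma 3.2(iii), $f$ is positive on the compact set $G(\bar x)$, so $g_f(\bar x,p_0)>0$.

Take $\bar x_j\in K(\lambda_j)$ with $\bar x_j\to\bar x$. Then $\bar x_j\in S_f(p_j)\cap V$ for large $j$, a contradiction. Thus $S_f(p)$, and hence $E(p)$, meets $V$ for all $p$ near $p_0$. □

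**Example 3.5.** Let $\Delta=\{0\}$.

(i) Let $X=\mathbb R^d$, $C=\mathbb R^m_+$ and
$$F=\big(\langle A_i(\alpha)x+b_i(\alpha),\,y-x\rangle\big)_{i=1}^m,$$
with continuous coefficients. Let $K$ be continuous with nonempty compact convex values. Then (A6) holds by the classical existence theorem for variational inequalities. Theorem 3.4 applies if the matrices $A_i(\alpha_0)$ are positive semidefinite and their sum is positive definite. The strictness assumption of [10] requires each of them to be positive definite.

(ii) Let $C=\ell^2_+\subseteq\ell^2$, $K\equiv[0,1]$ and $F=h(y)-h(x)$, where $h_i(x)=2^{-i}(x-1/i)^2$ for $i\ge1$. Theorem 3.4 applies. The point $0$ is efficient, because for each $y>0$ we have $h_i(y)>h_i(0)$ for large $i$. However, $(f\circ h)'(0)<0$ for every $f\in C^*\setminus\{0\}$. So $0$ is not an $f$-solution for any such $f$.

## 4. Failure of density and semicontinuity

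In this section we show what can happen when neither (a) nor (b) holds. We use the following assumption.

- **(B)** $k\in C\setminus\{0\}$ and $k\notin\operatorname{int}C$. Moreover, either $\operatorname{int}C\ne\emptyset$, or $Y$ is a Banach space and $Y=C-C$.

For instance, $k$ may be any nonzero boundary point of $\mathbb R^m_+$, or any nonzero point of $\ell^2_+$. In all the examples, $\Delta=\{0\}$, $S\equiv\{0\}$ and $K$ is constant. We therefore omit $u$ and $\lambda$.

**Lemma 4.1.** *Assume (B). Then $\dim Y\ge2$. For every integer $n$ with $0\le n\le\dim Y-2$, there is a subspace $Y_0\ni k$ of dimension $n+2$ such that, relative to $Y_0$, the cone $C_0=C\cap Y_0$ has nonempty interior and $k$ lies on its boundary.*

*Proof.* In both cases of (B), we have $Y=C-C$, and the interior of $C$ equals its algebraic interior. Hence there is $z\in Y$ with $k-\varepsilon z\notin C$ for all $\varepsilon>0$. Write $z=c-c'$ with $c,c'\in C$. Then $k-\varepsilon c\notin C$ for all $\varepsilon>0$. In particular, $k$ and $c$ are linearly independent. Complete them to $n+2$ linearly independent elements of $C$, and let $Y_0$ be their span. □

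Let $\mathbb B$ be the closed Euclidean unit ball of $\mathbb R^n$, with $\mathbb B=\{0\}$ if $n=0$. In the Euclidean space $X=\mathbb R^{n+2}$, consider the compact convex set
$$K=\{x=(s,\tau,v): s\in\mathbb B,\ 0\le\tau\le2-|s|^2,\ 0\le v\le1\}$$
and the embedding $\iota:\mathbb B\to K$ given by $\iota(s)=(s,2-|s|^2,0)$. It suffices to define $F$ for $x,y\in K$, since it can be extended by composing with the metric projection onto $K$.

**Theorem 4.2.** *Assume (B), and let $n$ be an integer with $0\le n\le\dim Y-2$. Let $T:Z\rightrightarrows\mathbb B$ be any mapping, possibly with empty values, whose graph is a $G_\delta$ subset of $Z\times\mathbb B$. Then there is a regular $k$-strict problem on $K$ such that, for every $\alpha\in Z$,*
$$R(\alpha)=\iota(T(\alpha))\subseteq\{\tau\ge1\},\qquad\operatorname{cl}E^\#(\alpha)\subseteq\{\tau=0\}.\tag{4.1}$$
*Moreover, $F$ is Lipschitz for the Hausdorff distance, and its values are compact convex sets containing $0$.*

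*Proof.* **Step 1: the construction.** Take $Y_0$ and $C_0$ from Lemma 4.1. Choose $e$ in the interior of $C_0$ relative to $Y_0$, scaled so that $e-k\in C$. There are linear functionals $f_0,f_1$ on $Y_0$ and $\eta>0$ with
$$f_0\ge0\text{ on }C_0,\quad f_0(k)=0,\quad f_0(e)=1,\qquad f_1\ge\eta\|\cdot\|\text{ on }C_0,\quad f_1(k)=1.$$
Here $f_0$ supports $C_0$ at $k$, and $f_1$ exists because $C_0$ is closed and pointed.

The space $N=\ker f_0\cap\ker f_1$ has dimension $n$, and $\ker f_0=\mathbb Rk\oplus N$. If $c=\theta k+z\in C$ with $z\in N$, then $\theta=f_1(c)\ge\eta\|c\|$, and so $\|z\|\le(\eta^{-1}+\|k\|)\theta$. By scaling, we can therefore choose a linear isomorphism $J:\mathbb R^n\to N$ such that
$$\theta k+J\zeta\in C\quad\Longrightarrow\quad|\zeta|\le\theta/4.\tag{4.2}$$
Put
$$\gamma(s)=Js+|s|^2k,\qquad\rho(x)=2-|s|^2-\tau\in[0,2].$$

Write the complement of the graph of $T$ as $\bigcup_{i\ge1}D_i$, with $D_i$ closed in $Z\times\mathbb B$. Let
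$$d_i(\alpha,w)=\min\{1,\operatorname{dist}((\alpha,w),D_i)\},$$
with $d_i=1$ if $D_i=\emptyset$. For $w\in\mathbb B$, $r\in[0,1]$ and $i\ge1$, define the *generators*
$$\begin{aligned}
b_{w,r}(x)&=\gamma(w)-\gamma(s)+(r^2-v^2)e-\Big[2(r-v)+\tau^2\Big(r+\frac{v^2}{16}\Big)\Big]k,\\
a_w(x)&=\gamma(w)-\gamma(s)+3ve-\Big[v^2+\frac{\rho(x)^2}{16}\Big]k,\\
a_{w,i}(x,\alpha)&=a_w(x)+\frac1i\Big[\big(d_i(\alpha,w)+\rho(x)+|s-w|^2\big)e-k\Big].
\end{aligned}$$
The first family confines the positive proper solutions to $\{\tau=0\}$. The second restores strictness where the first is flat. The third removes the points of $\iota(\mathbb B)$ outside $\iota(T(\alpha))$.

Let $\Phi(x,\alpha)$ be the convex hull of the values of all generators, and set
$$F(x,y,\alpha)=\Phi(x,\alpha)+[0,5]k.$$
Since $F+C=\Phi+C$, the solution sets can be computed from $\Phi$.

As $a_{w,i}\to a_w$ uniformly in $w$, the values of the generators at $(x,\alpha)$ form a compact subset of $Y_0$. Thus $\Phi(x,\alpha)$ is compact. The generators are uniformly bounded and have a common Lipschitz constant in $(x,\alpha)$. Hence $F$ is bounded and Lipschitz, and (A1)–(A5) hold. Also,
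$$b_{s,v}(x)=-\tau^2\Big(v+\frac{v^2}{16}\Big)k\in-[0,5]k,\tag{4.3}$$
so $0\in F(x,y,\alpha)$.

**Step 2: strictness.** Fix $\alpha$ and omit it from the notation. The function
$$\rho(x)+|s-w|^2=2-\tau-2\langle s,w\rangle+|w|^2$$
is affine in $x$. So $a_w$ and $a_{w,i}$ differ by affine mappings from $-\psi(x)k$, where $\psi=|s|^2+v^2+\rho^2/16$. The second derivative of $\psi$ in a nonzero direction $(\dot s,\dot\tau,\dot v)$ is
$$\Big(2-\frac\rho4\Big)|\dot s|^2+2\dot v^2+\frac18\big(2\langle s,\dot s\rangle+\dot\tau\big)^2>0.$$
Thus $\psi$ is strictly convex on $K$.

Similarly, $b_{w,r}$ differs by an affine mapping from $-v^2(e-k)-\psi_r(x)k$, where
$$\psi_r=|s|^2+r\tau^2+v^2(1+\tau^2/16).$$
The Hessian of $v^2(1+\tau^2/16)$ in $(\tau,v)$ has positive trace, and its determinant is $\frac{v^2}4\big(1-\frac{3\tau^2}{16}\big)$. For $0\le\tau\le2$, it is therefore positive semidefinite, and it is positive definite when $v>0$. Hence $\psi_r$ is strictly convex on a nondegenerate segment of $K$, except in the following case:
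$$r=0,\text{ and along the segment $s$ is constant and $v=0$.}\tag{4.4}$$

Let $x_0\ne x_1$ be points of $K$, let $t\in\,]0,1[$, and put $x_t=(1-t)x_0+tx_1$. Outside the case (4.4), the value of each generator at $x_t$ belongs to
$$(1-t)\Phi(x_0)+t\Phi(x_1)+\,]0,\infty[\,k+C.\tag{4.5}$$
In the case (4.4), the endpoints have different $\tau$-coordinates. So $\rho$ is positive at one of them, say at $x_1$. Then
$$b_{w,0}(x_t)=\gamma(w)-\gamma(s)=(1-t)b_{w,0}(x_0)+ta_w(x_1)+\frac{t\rho(x_1)^2}{16}k,$$
which also belongs to (4.5). The set (4.5) is convex, so it contains $\Phi(x_t)$. Thus $\Phi$ is $k$-strict. Adding the fixed segment $[0,5]k$ preserves this property.

**Step 3: the scalarized problems.** Let $f\in C^\#$ be normalized by $f(e)=1$, and put $\kappa=f(k)\in\,]0,1]$. Let $s$ minimize $f\circ\gamma$ on $\mathbb B$. At $x=(s,0,\kappa)$ we have
$$f(b_{w,r})\ge(r-\kappa)^2,\qquad f(a_w)\ge3\kappa-\tfrac54\kappa,\qquad f(a_{w,i})\ge f(a_w)-\kappa\ge0.$$
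Hence $x\in S_f(\alpha)$ for every $\alpha$. This proves (A6), so the problem is regular.

At an arbitrary point $x=(s,\tau,v)$ of $K$,
$$f(b_{s,\kappa}(x))=-(v-\kappa)^2-\kappa\tau^2\Big(\kappa+\frac{v^2}{16}\Big).$$
This is negative if $\tau>0$. Therefore $\operatorname{cl}E^\#(\alpha)\subseteq\{\tau=0\}$.

**Step 4: efficient solutions with $\tau>0$.** If $\tau>0$ and $v>0$, then $x\notin E(\alpha)$ by (4.3). If $v=0$, then $a_s(x)=-\rho(x)^2k/16$. Thus
$$v=0,\ \rho(x)>0\quad\Longrightarrow\quad x\notin E(\alpha).\tag{4.6}$$
Among the points with $\tau>0$, only those of the form $x=\iota(s)$ remain.

If $s\notin T(\alpha)$, then $d_i(\alpha,s)=0$ for some $i$. Hence $a_{s,i}(x,\alpha)=-k/i$, and $x\notin E(\alpha)$.

Now let $s\in T(\alpha)$. At $x=\iota(s)$ we have
$$f_0(b_{w,r})=r^2,\qquad f_0(a_w)=0,\qquad f_0(a_{w,i})=\frac{d_i(\alpha,w)+|s-w|^2}{i}>0.$$
Let $z\in\Phi(x,\alpha)\cap(-C)$. Then $f_0(z)\le0$, and $z$ is a finite convex combination of values of generators. Only the vectors $b_{w,0}(x)=a_w(x)=\gamma(w)-\gamma(s)$ can occur in it with positive weight.

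Define a linear functional on $\ker f_0$ by $\varphi(\theta k+J\zeta)=\theta-2\langle s,\zeta\rangle$. Since
$$\varphi(\gamma(w)-\gamma(s))=|w-s|^2,$$
we get $\varphi(z)\ge0$. By (4.2), $\varphi$ is positive at every nonzero point of $C\cap\ker f_0$. Hence $z=0$, and $x\in E(\alpha)$. We have proved that
$$E(\alpha)\cap\{\tau>0\}=\iota(T(\alpha)).$$

**Step 5: efficient solutions with $\tau=0$.** Let $x_0=(s,0,v)\in E(\alpha)$. Since $\rho(x_0)\ge1$, (4.6) gives $v>0$. So no segment starting at $x_0$ falls under (4.4).

Fix $t\in\,]0,1[$ and a nonempty compact $L\subseteq K\setminus\{x_0\}$. The gap
$$(1-t)\psi_r(x_0)+t\psi_r(q)-\psi_r((1-t)x_0+tq)$$
is positive and continuous in $(q,r)\in L\times[0,1]$. The same is true of the gap of $\psi$. Both are therefore bounded below by some $\delta>0$. Taking convex hulls as in Step 2 gives (3.3) with $\Gamma=\{\delta k\}$. By Lemma 3.3, $x_0\in\operatorname{cl}E^\#(\alpha)$. Together with Steps 3 and 4, this proves (4.1). □

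*Remark 4.3.* The $G_\delta$ condition is necessary. For a regular problem on a fixed set $K$, the complement of the graph of $E$ in $Z\times K$ is
$$\bigcup_{i\ge1}\big\{(\alpha,x):G(x,\alpha)\cap\{z\in-C:\|z\|\ge1/i\}\ne\emptyset\big\}.$$
Each of these sets is closed, because $G$ is u.s.c. If (4.1) holds, the graph of $T$ is the preimage of the graph of $E$ under $(\alpha,s)\mapsto(\alpha,\iota(s))$. Thus Theorem 4.2 describes exactly the mappings $T$ for which (4.1) can occur.

The problem just constructed satisfies the first half of condition (b) of Theorem 3.4. The second half can be arranged instead.

**Proposition 4.4.** *Under the assumptions of Theorem 4.2, there is a regular $k$-strict problem on $\widetilde K=K\times[-1,1]$ with $\widetilde F(\tilde x,\tilde x,\alpha)\subseteq C$ for all $\tilde x\in\widetilde K$ and $\alpha\in Z$. Its sets of efficient and positive proper solutions are $E(\alpha)\times\{0\}$ and $E^\#(\alpha)\times\{0\}$, where $E$ and $E^\#$ refer to the problem of Theorem 4.2.*

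*Proof.* For $\mu>0$, put
$$\widetilde F((x,\xi),(y,\xi'),\alpha)=\Phi(x,\alpha)+\mu(1-\xi'^2+\xi\xi')e-\xi^2k.$$
This mapping is continuous with compact convex values, and it is $k$-strict in $(x,\xi)$. On the diagonal, the coefficient of $e$ is $\mu$. Since $\Phi$ is bounded in $Y_0$, all diagonal values lie in $C$ when $\mu$ is large.

The minimum of $1-\xi'^2+\xi\xi'$ over $\xi'\in[-1,1]$ is $-|\xi|$. Choosing a minimizing $\xi'$ verifies (A5) and gives
$$\widetilde G((x,\xi),\alpha)+C=\Phi(x,\alpha)-\mu|\xi|e-\xi^2k+C.$$
By (4.3), no point with $\xi\ne0$ is efficient. For $\xi=0$, the right-hand side is $\Phi(x,\alpha)+C$. This proves (A6) and the statement about the solution sets. □

**Corollary 4.5.** *Assume (B), and let $Z=\mathbb R$.*

(i) *There is a regular $k$-strict problem for which $R(0)\ne\emptyset$ and $E$ is not l.s.c. at $0$.*

(ii) *If $\dim Y\ge3$, there is a regular $k$-strict problem for which $E$ is l.s.c. at no parameter and H-u.s.c. at no parameter.*

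*In both statements one can require either that all diagonal values of $F$ contain $0$, or that they all lie in $C$.*

*Proof.* For (i), apply Theorem 4.2 with $n=0$, $T(0)=\mathbb B$ and $T(\alpha)=\emptyset$ for $\alpha\ne0$.

For (ii), take $n=1$ and enumerate the rationals without repetition as $r_1,r_2,\dots$. Put $\sigma(r_i)=\frac12+\frac1{2i}$, and put $\sigma(\alpha)=0$ for irrational $\alpha$. The graph of $\sigma$ is the union of $(\mathbb R\setminus\mathbb Q)\times\{0\}$ and a discrete subspace of the plane. Both sets are $G_\delta$, so Theorem 4.2 applies to $T(\alpha)=\{\sigma(\alpha)\}$. If exactly one of $\alpha,\beta$ is rational, then (4.1) gives
$$\operatorname{dist}\big(\iota(\sigma(\alpha)),E(\beta)\big)\ge\tfrac12.$$
Since $\iota(\sigma(\alpha))\in E(\alpha)$, both semicontinuity properties fail everywhere.

The last statement follows from Theorem 4.2 and Proposition 4.4. □

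The other conclusions of Theorem 2.3 fail for elementary reasons, even for single-valued $F$.

**Example 4.6.** Assume (B), and take $Y_0$ from Lemma 4.1 with $n=0$. If $\operatorname{int}C\neq\emptyset$, choose $Y_0$ to be spanned by $k$ and an interior point of $C$. Then $C_0=\mathbb R_+j+\mathbb R_+k$ for some $j$ linearly independent of $k$. Let $K=[0,1]$ and $Z=\mathbb R$. Both problems below are regular and $k$-strict.

(i) Let $F(x,y,\alpha)=-\alpha(y-x)j+(y^2-x^2)k$. Then $E(0)=\{0\}$, while $E(\alpha)=[0,1]$ for $\alpha>0$. So $E$ is not H-u.s.c. at $0$, although both (a) and (b) hold. If $\operatorname{int}C\ne\emptyset$, then $W(0)=[0,1]$, while $W(\alpha)=\{0\}$ for $\alpha<0$. So $W$ is not l.s.c. at $0$.

(ii) Let $F(x,y,\alpha)=-\alpha^2xj+(1-x^2)k$. Then $M(0)=[0,1]$, while $M(\alpha)=\{0\}$ for $\alpha\ne0$. So $M$ has nonempty values and is not l.s.c. at $0$.

**Theorem 4.7.** *Suppose that $\operatorname{int}C\neq\emptyset$, or that $Y$ is a Banach space with $Y=C-C$. For $k\in C\setminus\{0\}$, each of the following statements holds for all regular $k$-strict problems if and only if $k\in\operatorname{int}C$:*

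(i) *$E(p)\subseteq\operatorname{cl}E^\#(p)$ for all $p$;*

(ii) *$E$ is l.s.c.;*

(iii) *$E$ is H-u.s.c.;*

(iv) *$M$ is l.s.c. whenever it has nonempty values.*

*If $\operatorname{int}C\ne\emptyset$, the same is true of the lower semicontinuity of $W$.*

*Proof.* If $k\in\operatorname{int}C$, apply Theorem 2.3. Otherwise (B) holds, and Corollary 4.5(i) and Example 4.6 give the counterexamples. □

By Theorem 4.2, three criteria allow $R(p)$ to be an arc, a Cantor set or a copy of the irrationals. Two criteria do not.

**Proposition 4.8.** *Let $Y=\mathbb R^2$ and $C=\mathbb R^2_+$. Assume (A1)–(A5), and let (PGVEP) be Pareto-strict at $p_0$. Then $R(p_0)$ has at most two points.*

*Proof.* Let $x\in R(p_0)$. Separating $G(x)+C$ from $-\operatorname{int}C$ gives $f\in C^*\setminus\{0\}$ with $x\in S_f(p_0)$. Since $f\notin C^\#$, we may take $f$ to be one of the two coordinate functionals.

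Suppose that distinct points $x_0,x_1\in R(p_0)$ have the same $f$. Let $x_t=(1-t)x_0+tx_1$ with $t\in\,]0,1[$. Any $z\in G(x_t)\cap(-C)$ can be written as
$$z=(1-t)z_0+tz_1+c,\qquad z_i\in G(x_i),\quad c\in C\setminus\{0\}.$$
Applying $f$ gives $f(z_0)=f(z_1)=0$. Efficiency of $x_0$ and $x_1$ then yields $z_0,z_1\in C$. Hence $z\in C\setminus\{0\}$, which is impossible.

Thus $0$ lies outside the closed convex set $G(x_t)+C$, and some element of $C^*$ is positive on the compact set $G(x_t)$. Adding a small element of $C^\#$ shows that $x_t\in E^\#(p_0)$. Letting $t\downarrow0$ contradicts $x_0\in R(p_0)$. □

*Remark 4.9.* Proposition 4.8 shows that the restriction $n\le\dim Y-2$ in Theorem 4.2 is sharp when $\dim Y=2$. We do not claim that it is sharp in higher finite dimensions.
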